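# Optimal Cue Permutations Are Hard to Approximate Within n/polylog n Under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Lexicographic strategies such as take-the-best compare two objects by the first cue on which they differ. Schmitt and Martignon showed that the minimum number of incorrect comparisons over all orderings of $n$ binary cues has no polynomial-time constant-factor approximation unless P = NP, and that a greedy algorithm achieves the factor $n$. We determine the best factor up to a power of $\log n$. Assuming the Exponential Time Hypothesis, there is a constant $C$ such that no polynomial-time algorithm achieves the factor $n/(\log n)^C$, even if the objects in each pair differ in at most three cues. In the other direction, a weighted greedy algorithm achieves $O(n/\log n)$ in polynomial time.

## 1 Introduction

People often decide with little time and little information. Fast and frugal heuristics model such decisions by simple algorithms. A prominent example is take-the-best (Gigerenzer and Goldstein, 1996), which inspects binary cues in a fixed order and follows the first cue that separates the two objects at hand.

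| | Balcony | Elevator | Central |
|---|---|---|---|
| Cheapest flat | 1 | 0 | 0 |
| Middle flat | 0 | 1 | 0 |
| Dearest flat | 0 | 0 | 1 |

*Table 1: Three flats to be compared by rent.*

Accuracy depends on the order. Reading the cues of Table 1 from right to left gets all three comparisons right, and reading them from left to right gets all three wrong. Schmitt and Martignon (2005, 2006) asked how well an efficient algorithm can choose the order. Their main theorem excludes every constant performance ratio unless P = NP. Their greedy algorithm has ratio $n$, the number of cues.

The closest other work concerns minimum-weight satisfying assignments of monotone circuits, a problem that reduces to cue ordering (Claim 3 below). For circuits of size $n$, it is NP-hard to approximate within $2^{(\log n)^{1-o(1)}}$ (Alekhnovich et al., 2001; Dinur and Safra, 2004). Later PCP constructions give $n^{1/(\log\log n)^{O(1)}}$ (see Hirahara, 2022). Charikar et al. (2016) obtain $n^{1/3-\varepsilon}$ from a conjecture on planted dense subgraphs, and Chlamtáč et al. (2023) sketch an integrality gap of $n^{1-\varepsilon}$. Marx (2013) and Guruswami et al. (2026) prove parameterized lower bounds. Umans (1999) obtains polynomial gaps for circuits that compute monotone functions but may contain negations, to which Claim 3 does not apply.

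We show that the Exponential Time Hypothesis (ETH) excludes the ratio $n/(\log n)^C$ for some constant $C$. The same reduction excludes $n^{1-\varepsilon}$ if P ≠ NP, so it contains the theorem of Schmitt and Martignon. We also give an algorithm with ratio $O(n/\log n)$. Under ETH, the best polynomial-time ratio is therefore $n/(\log n)^{\Theta(1)}$.

Our main tool is a monotone circuit of nearly linear size that we call a sieve. Given a sparse set of hash values, it retains, with few exceptions, only those belonging to a string whose hash values are all present. Its lowest layer uses the idea of Marx (2013) of taking a conjunction over a perfect hash family. The use of dispersers to enlarge a gap follows Umans (1999), and the composition of circuits follows Alekhnovich et al. (2001). Lemma 4 adapts an argument of Kalev and Ta-Shma (2022), and the counting of lists in Section 3.4 is related to that of Barto and Kozik (2022).

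## 2 Lexicographic Strategies and Monotone Circuits

Objects are vectors in $\{0,1\}^n$, and their coordinates are the cues. A pair $\langle a,b\rangle$ asserts that $a\le b$. A permutation $\pi$ of the cues infers the pair *incorrectly* if $a\ne b$ and the first cue $i$ in the order $\pi$ with $a_i\ne b_i$ has $a_i>b_i$. We write $\mathrm{INCORRECT}(\pi,L)$ for the number of such pairs in a set $L$, and $\mathrm{opt}(L)$ for its minimum over $\pi$.

> MINIMUM INCORRECT LEXICOGRAPHIC STRATEGY
> Instance: Objects $B\subseteq\{0,1\}^n$ and pairs $L\subseteq B\times B$.
> Solution: A cue permutation $\pi$.
> Measure: $\mathrm{INCORRECT}(\pi,L)$.

An algorithm has ratio $r(n)$ if it makes at most $r(n)\cdot\mathrm{opt}(L)$ incorrect inferences whenever $n$ is sufficiently large.

A *monotone circuit* $\Gamma$ consists of inputs, constants, and binary AND and OR gates. Its size $|\Gamma|$ is its number of nodes. If it has one output, $\mathrm{wt}(\Gamma)$ is the least number of ones in an accepted input, or $\infty$ if no input is accepted. We identify sets with their indicator vectors.

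Logarithms are to base 2. ETH implies that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo et al., 2001). Throughout, $m$ is sufficiently large.

## 3 Approximability of Optimal Cue Permutations

**Theorem 1.** *There is a constant $C$ such that, for every $\varepsilon>0$, no polynomial-time algorithm for* MINIMUM INCORRECT LEXICOGRAPHIC STRATEGY *has ratio*

*(a) $n/(\log n)^C$, unless ETH fails;*

*(b) $n/2^{(\log n)^\varepsilon}$, unless NP has quasi-polynomial-time algorithms;*

*(c) $n^{1-\varepsilon}$, unless P = NP.*

*This holds even if the objects in every pair differ in at most three cues.*

All three parts come from one reduction. Its gap falls short of $n$ only by a polynomial in the size of the formula, even when $n$ is exponentially larger.

**Theorem 2.** *There is a constant $c\ge1$ with the following property. From a 3-CNF formula $\varphi$ with $m$ clauses and an integer $1\le N\le2^m$, one can construct deterministically, in time $(mN)^{O(1)}$, an instance with $n\ge N$ cues such that*

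$$\mathrm{opt}(L)\le m^c\ \text{ if $\varphi$ is satisfiable},\qquad \mathrm{opt}(L)\ge n/m^c\ \text{ otherwise}.$$

*The objects in every pair differ in at most three cues.*

*Proof of Theorem 1.* An algorithm with ratio $n/f(n)$, where $f$ is nondecreasing, separates the two cases of Theorem 2 once $f(N)>m^{2c}$. For (a), take $C=5c$ and $N=2^{\lceil\sqrt m\rceil}$. This decides satisfiability in time $2^{O(\sqrt m)}$. For (b), take $\log N=\lceil(3c\log m)^{1/\varepsilon}\rceil$. For (c), take $N=\lceil m^{3c/\varepsilon}\rceil$. ∎

*Proof of Theorem 2.* We combine two circuits, constructed in Sections 3.3 and 3.4. The first reaches very large gaps but has a quasi-polynomial overhead in size.

**Claim 1.** *For $N\le2^m$, one can construct in time $N^{O(1)}2^{O(\log^6m)}$ a monotone circuit $\Gamma_1$ with $W\ge N$ inputs and size at most $W2^{O(\log^6m)}$. If $\varphi$ is satisfiable then $\mathrm{wt}(\Gamma_1)\le m^{O(1)}$, and otherwise $\mathrm{wt}(\Gamma_1)\ge W/4$.*

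The second has polynomial overhead and reaches gaps large enough to absorb the overhead of the first.

**Claim 2.** *For $N\le2^{\log^7m}$, one can construct in time $(mN)^{O(1)}$ a number $M_0\ge N$ and a monotone circuit $\Gamma_2$ of size at most $M_0m^{O(1)}$. If $\varphi$ is satisfiable then $\mathrm{wt}(\Gamma_2)\le m^{O(1)}$, and otherwise $\mathrm{wt}(\Gamma_2)\ge M_0$.*

If $N\le2^{\log^7m}$, let $\Gamma$ be $\Gamma_2$, padded with unused inputs to size at least $N$. Otherwise, apply Claim 2 with parameter $\lfloor2^{\log^7m}\rfloor$, and obtain $\Gamma$ by replacing every input of $\Gamma_1$ with its own copy of $\Gamma_2$. The minimum weights multiply, and

$$|\Gamma|\le|\Gamma_1|+W|\Gamma_2|\le WM_0m^{O(1)}.$$

In both cases the construction takes time $(mN)^{O(1)}$ and $|\Gamma|\ge N$. We have $\mathrm{wt}(\Gamma)\le m^{O(1)}$ if $\varphi$ is satisfiable, and $\mathrm{wt}(\Gamma)\ge|\Gamma|/m^{O(1)}$ otherwise. By adding a gate, we may assume that the output $z$ is an OR gate that feeds no other gate. The next claim then completes the proof.

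**Claim 3.** *Let $S=|\Gamma|$. One can construct in polynomial time an instance with $S+\lceil\log S\rceil$ cues, whose pairs differ in at most three cues, such that $\min\{S,\mathrm{wt}(\Gamma)\}\le\mathrm{opt}(L)\le\mathrm{wt}(\Gamma)$.*

Take one cue for each node, and $\lceil\log S\rceil$ further cues to hold a tag. For a node $v$ and a set $P$ of other nodes, the *rule* $v\leftarrow P$ with tag $y$ is the pair $\langle(\{v\},y),(P,y)\rangle$. It is inferred incorrectly exactly when $v$ precedes all of $P$. For each input $v$, include $v\leftarrow\{z\}$ with one tag. Include each of the following rules with $S$ different tags:

- $v\leftarrow\{u\}$ and $v\leftarrow\{w\}$, if $v=u\wedge w$;
- $v\leftarrow\{u,w\}$, if $v=u\vee w$;
- $v\leftarrow\{z\}$, if $v$ is the constant 0.

Given an accepted input, rank the true nodes in topological order, followed by the false nodes in topological order. Only the rules of true inputs can fail, which gives the upper bound.

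Conversely, a permutation with fewer than $S$ errors obeys all the repeated rules. Set to 1 exactly the inputs that precede $z$. Each of them causes an error. By induction on the rank, every node up to and including $z$ is true. Hence there are at least $\mathrm{wt}(\Gamma)$ errors. ∎

### 3.1 Results Used

Call maps $h_1,\dots,h_\sigma$ on $\{0,1\}^A$ *$(k,\eta)$-lossless* if

$$\sum_\beta|h_\beta(P)|\ge(1-\eta)\sigma|P|\qquad\text{whenever }|P|\le2^k.$$

For all $k\le A$, two explicit constructions make even $|\bigcup_\beta h_\beta(P)|$ this large. That of Guruswami et al. (2009) has $\log\sigma=O(\log(A/\eta))$ and output length $2k+O(\log(A/\eta))$. That of Capalbo et al. (2002) has $\log\sigma=O(\log^3(A/\eta))$ and output length $k+O(\log^3(A/\eta))$.

Apply the second to the outputs of the first, with error $\eta/2$ in each and with the set size $2^k$ multiplied by the number of maps in the first. For $k>A$, use the identity. This gives the first of three facts we need.

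**(F1)** For $A,k\ge2$ and $0<\eta\le1/8$, put $\lambda=\log(A/\eta)+\log^3(k\eta^{-1}\log A)$. There is a $(k,\eta)$-lossless family of $2^{O(\lambda)}$ maps with output length at most $k+O(\lambda)$, computable in time polynomial in $A$, $k$ and $1/\eta$.

**(F2)** (Dispersers; Ta-Shma et al., 2007.) For $k\le A$, there are $A^{O(1)}$ polynomial-time computable maps $g_\beta:\{0,1\}^A\to\{1,\dots,W\}$, with $W\ge2^k/A^{O(1)}$, such that $|\bigcup_\beta g_\beta(P)|\ge W/2$ whenever $|P|\ge2^k$. Necessarily $W\le2^kA^{O(1)}$.

**(F3)** (PCP theorem; Arora et al., 1998.) There are a constant $0<\gamma<1$ and a polynomial-time map from 3-CNF formulas to formulas with exactly three literals per clause, as follows. Satisfiable formulas remain satisfiable. For an unsatisfiable formula, every assignment violates at least a fraction $\gamma$ of the new clauses.

### 3.2 Monotone Sieves

Fix integers $A\ge1$ and $J\ge0$, and a power of two $Q$. For $0\le j\le J$, put

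$$K_j=Q^{2^j+1},\qquad \ell_j=\log(QK_j).$$

Thus $K_{j+1}=K_j^2/Q$ and $\ell_{j+1}\le2\ell_j$.

A *format* consists of a set of *admissible* strings $x\in\{0,1\}^A$ and a list of *words*. A word is a function of $x$ whose values are binary strings of a fixed positive length. The list is divided into levels $i=1,\dots,A$. The words of level $i$ depend only on $x^{(i)}=x_1\cdots x_i0\cdots0$. In order, they are:

1. the bit $x_i$;
2. for each $j\le J$, the values at $x^{(i)}$ of a $(\log(32K_j),1/8)$-lossless family with output length at most $\ell_j$;
3. possibly some *extra words*, each of length at most $\ell_J$.

Let $\tau(x)$ be the concatenation of all words, and let $T$ be its length. We require that $T$ exceed a suitable absolute constant, that

$$Q\ge T^{20(J+1)},\tag{1}$$

and that admissibility and each word be computed by given Boolean circuits of size at most $Q$.

For $t<T$, let $\Sigma_t$ consist of the length-$t$ prefixes of all strings $\tau(x)$. Let $\Sigma_T=\{\tau(x):x\text{ admissible}\}$. Membership in $\Sigma_t$ has circuits of size $Q^{O(1)}$, since one can read off the bits $x_i$ and recompute the words.

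We divide the positions $1,\dots,T$ into *blocks* at each scale $j$. At scale $J$, the blocks are the words. To pass from scale $j+1$ to scale $j$, cut every block longer than $\ell_j$ after its first $\ell_j$ positions. Blocks of scale $j$ then have length at most $\ell_j$, and words of length at most $\ell_j$ are still uncut.

A *cell* of scale $j$ is a pair $(r,y)$, where $r$ is a position and $y$ assigns bits to the positions from the start of its block through $r$. There is also a root cell $o$ at position 0, with empty $y$. The *parent* of $(r,y)$ is obtained by dropping the last position, or is $o$ if $|y|=1$. A cell has at most two children at any given position.

Let $U_j$ be the set of cells of scale $j$. For a string $p$ of length $t$, let $R_j(p)$ consist of the $t+1$ cells at positions $0,\dots,t$ that agree with $p$. Then

$$|R_j(p)|\le2T,\qquad|U_j|\le2TQK_j.$$

**Lemma 3.** *Write $K=K_J$, $U=U_J$ and $R=R_J$. For every format and every $t\le T$, one can construct in time $K^{O(1)}$ a monotone circuit of size $KQ^{O(J+1)}$ that maps each $X\subseteq U$ to a set $F_t(X)\subseteq X$ with the following properties.*

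*(a) If $p\in\Sigma_t$ and $R(p)\subseteq X$, then $R(p)\subseteq F_t(X)$.*

*(b) If $|X|\le K$, there is a set $D\subseteq U$ with $|D|\le|X|/\sqrt Q$ such that*

$$F_t(X)\subseteq D\cup\bigcup\{R(p):p\in\Sigma_t,\ R(p)\subseteq X\cup D\}.$$

*Proof.* We start with a counting bound.

**Claim 4.** *For all $j$ and $t$, there is a nonempty set of test positions in $\{0,\dots,t\}$ with the following property. Say that $S\subseteq U_j$ catches $p\in\Sigma_t$ if it contains at least a quarter of the cells of $R_j(p)$ at the test positions. If $|S|\le2K_j$, then $S$ catches at most $16|S|$ strings.*

Let $i$ be the number of levels completed by position $t$. Each value of $x^{(i)}$ accounts for at most two strings in $\Sigma_t$. If $i=0$, use position 0 alone. Otherwise, use the last positions of the $\sigma$ words of the $j$th lossless family in level $i$.

Let $P$ be a set of at most $32K_j$ values $x^{(i)}$ belonging to caught strings. Then

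$$\tfrac78\sigma|P|\le|S|+\tfrac34\sigma|P|,$$

so $|P|\le8|S|<32K_j$. Hence there are at most $8|S|$ such values altogether, which proves the claim.

It is convenient to compute with small sets of strings. Put $b=32K_0$. A *register* holds either a set of at most $b$ strings of length at most $T$, or the overflow symbol $\top$, which is regarded as containing every string. A *register circuit* has the following gates:

- the constants $\emptyset$, $\top$, and the set containing only the empty string;
- intersection and union, where a union with more than $b$ elements becomes $\top$;
- the image under a partial map given by a Boolean circuit of size $Q^{O(1)}$, with $\top$ mapped to $\top$ (this includes selection by a predicate);
- the test $[X]$, which is $\emptyset$ if $X=\emptyset$ and $\top$ otherwise.

**Claim 5.** *Registers can be encoded so that every gate is computed by a monotone circuit of size $Q^{O(1)}$, with $\emptyset$ encoded by all zeros and $\top$ by all ones.*

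Pad each string $p$ to $p10\cdots0$ of length $T+1$. Let $f_p$ be the polynomial with these coefficients over a prime field of size between $4b^2T$ and $8b^2T$. For any $2b$ strings, some field element $\alpha$ gives pairwise distinct values $f_p(\alpha)$.

A register has a flag wire and wires $(\alpha,z,i,a)$, where $\alpha,z$ are field elements, $i\le T+1$, and $a\in\{0,1\}$. A set $P$ turns on exactly the wires $(\alpha,f_p(\alpha),i,p_i)$ with $p\in P$. The symbol $\top$ turns on all wires, including the flag. The wires with fixed $(\alpha,z)$ form a *slice*.

Consider a partial map $\psi$ and a non-flag output wire. Whether $\psi(p)$ turns on that wire is a Boolean function of $p$. By De Morgan's laws, it has a monotone circuit of size $Q^{O(1)}$ in the literals of $p$. Evaluate this circuit on every slice, conjoin the result with the condition that the slice is nonzero, and take $\bigwedge_\alpha\bigvee_z$ of the results.

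This computes exactly the code of $\psi(P)$ under two conditions: all wires of the members of $P$ are on, and for some $\alpha$ every nonzero slice consists of exactly the literals of one member of $P$. The first condition turns on all required outputs by monotonicity, and the second excludes all others.

Both conditions hold for the code of $P$. They also hold, for the set $P\cap P'$, for the wirewise AND of the codes of $P$ and $P'$. So images are computable, and intersections are obtained by taking $\psi$ to be the identity. The flag is copied for an image, and the two flags are conjoined for an intersection.

A union is the wirewise OR. Its flag is also set if some $\alpha$ has more than $b$ nonzero slices, which is a monotone threshold condition. The flag of a test is the OR of all input wires. After every gate, OR the output flag into every output wire. This proves the claim.

The *support* of an array of registers is the set of indices at which it is nonempty. Suppose that each $p\in\Sigma_t$ is assigned a set $\mathcal R(p)$ of indices. A *$(\kappa,\varepsilon)$-sieve for $\mathcal R$* is a register circuit with inputs $X_u$ and outputs $Z_u\subseteq X_u$ that satisfies two conditions.

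**(S1)** If $p\in\Sigma_t$ lies in $X_u$ for all $u\in\mathcal R(p)$, then it lies in $Z_u$ for all $u\in\mathcal R(p)$.

**(S2)** If the input support has size $s\le\kappa$, there is a *defect set* $D$ of at most $\varepsilon s$ indices with the following property. For $u\notin D$, we have $Z_u\ne\top$, and every $p\in Z_u$ satisfies $p\in\Sigma_t$, $u\in\mathcal R(p)$, and $p\in X_v$ for all $v\in\mathcal R(p)\setminus D$.

Put $\varepsilon_j=T^{6j+3}/Q$. By (1), $\varepsilon_j\le Q^{-1/2}$. We construct $(K_j,\varepsilon_j)$-sieves for $R_j$, for all $t$, by induction on $j$.

**Claim 6.** *There is a $(K_0,0)$-sieve for $R_0$ with $O(|U_0|)$ gates.*

Start with a register holding the empty string, intersected with $[X_o]$. For $r=1,\dots,t$, do the following. Form the one-bit extensions of its strings that lie in $\Sigma_r$. For each cell $u$ at position $r$, select the strings with $u\in R_0(p)$ and intersect with $[X_u]$. Take the union over $u$.

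Then make a second pass over $r=0,\dots,t$, without extensions and with $X_u$ in place of $[X_u]$. Obtain $Z_u$ from the final register by selecting the strings with $u\in R_0(p)$ and intersecting with $X_u$.

Condition (S1) is immediate. If the support has size at most $K_0$, Claim 4 leaves at most $16K_0$ strings after each step. Thus no overflow occurs, and (S2) holds with $D=\emptyset$.

The next claim nearly squares the capacity of a sieve.

**Claim 7.** *A $(K_j,\varepsilon_j)$-sieve for $R_j$ yields an $(\varepsilon_jK_j^2,\,T^3\varepsilon_j)$-sieve for $p\mapsto R_j(p)\times R_j(p)$. It uses $8|U_j|$ copies of the given sieve and $O(|U_j|^2)$ further gates.*

Regard $U_j\times U_j$ as a square array, whose rows and columns we call *lines*. One round applies the given sieve to every line. On a line with index $u$, it then selects the strings with $u\in R_j(p)$. Finally, at each entry it intersects the results of the row and the column. Perform four rounds, obtaining arrays $X=X^0\supseteq X^1\supseteq\dots\supseteq X^4=Z$. Condition (S1) is inherited.

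Let the support have size $s\le\varepsilon_jK_j^2$. Let $H_0$ be the set of indices whose row or column contains more than $K_j$ entries of the support. Let $D_0$ be the union, over all four rounds, of the defect sets of the lines with index outside $H_0$. Then $|D_0|\le8\varepsilon_js$.

Enlarge $H_0$ to $H$ by adding the indices whose row or column contains more than $K_j$ entries of $D_0$. We have

$$|H|\le\frac{2s+2|D_0|}{K_j}\le\frac{4s}{K_j}\le K_j,\qquad|H|\le|H|^2\le16\varepsilon_js.$$

Call a line *light* if its index is outside $H$. For an entry $\xi\notin D_0$ on a light line and $i\ge1$, condition (S2) gives $X^i_\xi\ne\top$ and the following implication.

> (∗) If $p\in X^i_\xi$, then $p\in\Sigma_t$ and $\xi\in R_j(p)^2$. Moreover, $p\in X^{i-1}_{\xi'}$ for every $\xi'\in R_j(p)^2\setminus D_0$ on that line.

Call $p$ *exceptional* if it is caught by $H$, or by the part of $D_0$ on some light line, viewed as a subset of $U_j$. By Claim 4, there are at most $16(|H|+2|D_0|)\le512\varepsilon_js$ exceptional strings. Put

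$$D=D_0\cup(H\times H)\cup\bigcup_{p\text{ exceptional}}R_j(p)^2.$$

Then $|D|\le(24+2048T^2)\varepsilon_js\le T^3\varepsilon_js$.

Let $\xi\notin D$. It lies on a light line, so $Z_\xi\ne\top$. Let $p\in Z_\xi$. By (∗), $p\in\Sigma_t$ and $\xi\in R_j(p)^2$, so $p$ is not exceptional. Let $\xi'\in R_j(p)^2\setminus D$, and choose a light line through each of $\xi$ and $\xi'$.

Suppose first that these lines are parallel or equal. Fewer than a quarter of the test cells of $p$ lie in $H$. For each of the two lines, fewer than a quarter index an entry of $D_0$ on it. Hence some light line with index in $R_j(p)$ crosses both outside $D_0$. Three applications of (∗) give $p\in X_{\xi'}$.

If the lines are perpendicular, the same count gives a light line with index in $R_j(p)$ that crosses the first outside $D_0$. It is parallel to the second, so four applications of (∗) suffice. This proves (S2) and the claim.

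We now return from pairs of cells to single cells.

**Claim 8.** *The sieves of Claim 7 for the lengths $0,\dots,t$, together with $O(T|U_j|^2)$ further gates, yield a $(K_{j+1},\varepsilon_{j+1})$-sieve for $R_{j+1}$.*

Let $w=(r,y)\in U_{j+1}$. If $|y|\le\ell_j$, put $\iota(w)=(o,w)$. Otherwise write $y=y'y''$ with $|y'|=\ell_j$, and put $\iota(w)=((r-|y''|,y'),(r,y''))$. This defines an injection into $U_j^2$, and

$$w\in R_{j+1}(p)\iff\iota(w)\in R_j(p)^2.\tag{2}$$

We compute sets $Y_r\subseteq U_j^2$ in stages $r=0,\dots,t$. At stage 0, the only *candidate* is $(o,o)$. At stage $r\ge1$, a pair is a candidate if replacing each of its components at position $r$ by its parent gives a member of $Y_{r-1}$. There are at most $9|Y_{r-1}|$ candidates.

Apply the sieve of Claim 7 for length $r$ to the following inputs:

- $\emptyset$ at a pair that is not a candidate;
- $\top$ at a candidate outside the image of $\iota$;
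- at a candidate $\iota(w)$, the register $[X_w]$ if $r<t$, and $X_w$ if $r=t$.

Let $Y_r$ be the support of its output. These inputs are computed by tests and intersections. Let $Z_w$ be the output at $\iota(w)$ in stage $t$.

If $p$ satisfies the hypothesis of (S1), induction and (2) show that its prefix $p'$ of length $r$ appears in the stage-$r$ output on all of $R_j(p')^2$. This proves (S1).

For (S2), let the support $S$ of $X$ have size $s\le K_{j+1}$. We may assume $s\ge1$. We show by induction that every stage has at most $T^3s$ candidates. Since $T^3s\le\varepsilon_jK_j^2$, this bound at stage $r$ gives a defect set $D_r$ with

$$|D_r|\le T^6\varepsilon_js=\varepsilon_{j+1}s\le s.$$

By (S2) and (2), every pair in $Y_r\setminus D_r$ belongs to $R_j(p)^2$ for some $p\in\Sigma_r$ with $R_{j+1}(p)\subseteq S\cup\iota^{-1}(D_r)$. Claim 4, at scale $j+1$, allows at most $32s$ such strings. Therefore

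$$9|Y_r|\le9(s+128T^2s)\le T^3s,$$

which completes the induction. At stage $t$, the set $\iota^{-1}(D_t)$ satisfies (S2), again by (2). The claim follows.

Let $G_j$ be the largest number of gates in our sieves of scale $j$. We have $G_0=O(|U_0|)$ and $G_{j+1}=O(T|U_j|G_j+T|U_j|^2)$. Using $|U_j|\le2TQK_j$ and (1), induction gives $G_j\le K_jQ^{3j+3}$.

Finally, apply the sieve of scale $J$ with input $\top$ on $X$ and $\emptyset$ elsewhere, and let $F_t(X)$ be the support of the output. By Claim 5, this is a monotone circuit of the stated size. Conditions (S1) and (S2) give (a) and (b). ∎

### 3.3 Proof of Claim 1

Let $A=3m$, and call $x$ admissible if it begins with a satisfying assignment of $\varphi$. Put $Q=2^{4\lceil\log^5m\rceil}$, and take the least $J$ with $K=K_J\ge NQ$. Then $K\le(NQ)^2\le2^A$ and $J=O(\log m)$.

Apply (F2) with $2^k=K/Q^{1/4}$. This gives

$$N\le4K/\sqrt Q\le W\le K.$$

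The extra words of level $i$ are the values $g_\beta(x^{(i)})$, written in binary. A cell at the end of such a word *names* the element of $\{1,\dots,W\}$ that it encodes, if there is one. The lossless families come from (F1) with $\lambda=O(\log^3m)$. Thus their outputs are short enough, $T=2^{O(\log^3m)}$, and (1) holds.

The input of $\Gamma_1$ is a set $Y\subseteq\{1,\dots,W\}$. Start with $X_0=\{o\}$. For $r=1,\dots,T$, add to $X_{r-1}$ the children at position $r$ of its members, delete the cells naming elements outside $Y$, and apply $F_r$ to obtain $X_r$. Then apply $F_T$ another $\log K$ times, and accept if a cell remains. The size is $KQ^{O(J+1)}\le W2^{O(\log^6m)}$, and the construction takes the stated time.

If $x$ is admissible, let $Y$ consist of the $m^{O(1)}$ values $g_\beta(x^{(i)})$. By Lemma 3(a), all of $R(\tau(x))$ survives, so the circuit accepts.

Now suppose that $\varphi$ is unsatisfiable and $|Y|<W/4$. We show by induction that $|X_r|\le K/3$. The input $X$ of $F_r$ has at most $3|X_{r-1}|\le K$ cells. Hence its defect set satisfies $|D|\le K/\sqrt Q\le W/4$.

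Consider $p\in\Sigma_r$ with $R(p)\subseteq X\cup D$, and let $i$ be the number of completed levels. If $i\ge1$, every value $g_\beta(x^{(i)})$ lies in $Y$ or is named by $D$. These are fewer than $W/2$ elements, so (F2) allows fewer than $2^k$ values of $x^{(i)}$. Thus there are at most $2^{k+1}$ such strings $p$, which is also true if $i=0$. Consequently,

$$|X_r|\le K/\sqrt Q+4TK/Q^{1/4}\le K/3.$$

Since $\Sigma_T$ is empty, each further application of $F_T$ at least halves the number of cells. None remains, and the circuit rejects. ∎

### 3.4 Proof of Claim 2

To make the overhead polynomial, we apply Lemma 3 only to short local views of an assignment. The following variant of a result of Kalev and Ta-Shma (2022) relates views of different sizes. We include a proof because we need a bound that is independent of the field of coefficients.

**Lemma 4.** *Let $q\ge\Delta$ be prime, and let $P$ be a set of polynomials of degree less than $\Delta$ over an extension of $\mathbb F_q$. Put $E_a(f)=(f(a),f'(a),\dots,f^{(\theta-1)}(a))$. If $|P|\theta\Delta<2^\theta$, then*

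$$\sum_{a\in\mathbb F_q}|E_a(P)|\ge(q-\theta\Delta)|P|.$$

*Proof.* We use induction on $|P|$, the empty case being trivial. For a multilinear polynomial $\Phi(Y_0,\dots,Y_{\theta-1})$, write $\Phi[f]=\Phi(f,f',\dots,f^{(\theta-1)})$. This has degree less than $\theta\Delta$. Counting linear equations shows that some nonzero $\Phi$ has $\Phi[f]=0$ for all $f\in P$. Such a $\Phi$ is not constant.

Choose one whose last variable $Y_j$ has the least possible index, and write $\Phi=Y_j\Phi_1+\Phi_0$. By minimality, $\Phi_1[f]\ne0$ for some $f\in P$. Let $a$ be one of the at least $q-\theta\Delta$ points of $\mathbb F_q$ at which $\Phi_1[f]$ does not vanish.

Suppose that $g\in P\setminus\{f\}$ has $E_a(g)=E_a(f)$. Then $g-f$ vanishes at $a$ to some order $r$ with $\theta\le r<q$. Consider the identity

$$0=(g-f)^{(j)}\Phi_1[f]+g^{(j)}\bigl(\Phi_1[g]-\Phi_1[f]\bigr)+\bigl(\Phi_0[g]-\Phi_0[f]\bigr).$$

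The first term vanishes at $a$ to order exactly $r-j$. The others vanish to higher order, since $\Phi_0$ and $\Phi_1$ involve only derivatives of order less than $j$. This is a contradiction. Removing $f$ therefore decreases the sum by at least $q-\theta\Delta$. ∎

**Views.** Apply (F3) to $\varphi$, and let $m'=m^{O(1)}$, with $m'\ge m$, bound the number of variables of the new formula. Put

$$d=\lceil\sqrt{\log m'}\,\rceil,\qquad\Delta=2^d,\qquad\theta=\lceil\log^8m\rceil,\qquad\eta=\frac{\gamma}{1000d}.$$

Choose a prime $q$ between $\theta\Delta/\eta$ and $2\theta\Delta/\eta$. Identify the variables with distinct points of $\{0,\dots,\Delta-1\}^d\subseteq\mathbb F_q^d$.

A *box* is a nonempty product $V=I_1\times\dots\times I_d\subseteq\mathbb F_q^d$ whose sides have at most four elements, except that one side may be all of $\mathbb F_q$. There are at most $(d+1)q^{4d}=m^{O(1)}$ boxes.

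Let $f$ be a polynomial over $\mathbb F_q$ of degree less than $\Delta$ in each of its $d$ arguments. Its *view* on $V$ is the table of all derivatives $\partial^\nu f(a)$ with $a\in V$ and $\nu\in\{0,\dots,\theta-1\}^d$. A view is *admissible* if it gives Boolean values to the variables in $V$ and satisfies every clause whose variables lie in $V$. Restriction to a smaller box preserves admissibility.

Encode views, with zero padding, by $A=q(4\theta)^d\lceil\log q\rceil$ bits. Then $\log A=O(\sqrt{\log m}\,\log\log m)$, and each box contains $A^{O(1)}$ boxes. The views on $V$ form a linear space spanned by the views of the $\Delta^d$ monomials. Hence admissibility has circuits of size $A^{O(1)}$, constructible in time $m^{O(1)}$.

**The circuit.** Put $Q=2^{\lceil\log^{2/3}m\rceil}$, take the least $J$ with $K=K_J\ge NQ$, and let $M_0=K/Q$. Then

$$M_0\ge N,\qquad K\le(NQ)^2,\qquad J=O(\log\log m),\qquad K\theta\Delta<2^\theta.$$

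Fix a $(\log K,\eta)$-lossless family $h_1,\dots,h_\sigma$ on $\{0,1\}^A$. Give every box $V$ a format whose admissible strings are its admissible views. Its extra words, all in the last level, are $h_\beta(x|_{V'})$ for all $\beta$ and all boxes $V'\subseteq V$. The cell that ends this word with content $y$ has *label* $(V',\beta,y)$.

In every use of (F1) here, $\lambda=O(\log A)$. Thus all words are short enough, all formats have length at most some $T=A^{O(1)}$, and (1) holds. Write $R_V(x)$ for $R(\tau(x))$ in the format of $V$.

The input of $\Gamma_2$ consists of a set $X_V^0$ of cells for each box. In round $r$, a label $(V',\beta,y)$ is *alive* if its cell lies in $X_V^{r-1}$ for every box $V\supseteq V'$. Delete the labelled cells whose labels are not alive, obtaining sets $\widetilde X_V^r$. Apply the circuit of Lemma 3, for the full length of the format, to obtain $X_V^r$.

Accept if a cell remains after $1+(2d+2)\lceil5\gamma^{-1}\ln K\rceil$ rounds. This circuit is monotone. Since $Q^{O(J+1)}=m^{o(1)}$, it has the size and construction time stated in Claim 2.

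If $\varphi$ is satisfiable, interpolate a satisfying assignment of the new formula by a polynomial $f$ as above. Let $X_V^0=R_V(x_V)$, where $x_V$ is the view of $f$ on $V$. This input has weight $m^{O(1)}$, and no cell is ever deleted.

**The unsatisfiable case.** Suppose that $\varphi$ is unsatisfiable and the input has weight less than $M_0$. The sets of cells only shrink, so Lemma 3(b) always applies. Let $D_V^r$ be the defect set in round $r$. Define the *list* $P_V^r$ to consist of the admissible views $x$ with $R_V(x)\subseteq\widetilde X_V^r\cup D_V^r$. Then

$$X_V^r\subseteq D_V^r\cup\bigcup_{x\in P_V^r}R_V(x).\tag{3}$$

Call round $r$ *$M$-bounded* if $|P_V^r|\le M$ and $|D_V^r|\le\eta M$ for every $V$.

Round 1 is $2M_0$-bounded. Indeed, $|D_V^1|\le M_0/\sqrt Q\le\eta M_0$. Counting the cells with labels $(V,\beta,y)$ shows that every $P\subseteq P_V^1$ of size at most $K$ satisfies $(1-\eta)\sigma|P|\le(1+\eta)M_0$. So $|P|\le2M_0<K$, and this bound holds for the whole list.

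**Claim 9.** *If round $r$ is $M$-bounded and $M\le2M_0$, then round $r+2d+2$ is $(1-\gamma/5)M$-bounded.*

By (3), $|X_V^r|\le3TM$. All later defect sets therefore have size at most $3TM/\sqrt Q\le\eta M/2$, as required. It remains to bound the lists. Put $e=5\eta M$.

*Step 1: consecutive lists are nearly consistent.* Suppose that $i\ge r$ and all lists of round $i$ have size at most $2M$. We show that for boxes $V'\subseteq V\cap V''$,

$$\bigl|\,(P_V^{i+1}|_{V'})\setminus(P_{V''}^i|_{V'})\,\bigr|\le e.\tag{4}$$

Let $P=P_{V''}^i|_{V'}$, and let $P'$ be a subset of this difference with at most $K/2$ elements. Take $x\in P'$ and any $\beta$. Either the cell of $V$ labelled $(V',\beta,h_\beta(x))$ lies in $D_V^{i+1}$, or its label is alive in round $i+1$. In the latter case, (3) shows that the corresponding cell of $V''$ lies in $D_{V''}^i$ or that $h_\beta(x)\in h_\beta(P)$. Since $|P|+|P'|\le K$, losslessness gives

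$$(1-\eta)\sigma(|P|+|P'|)\le\sigma|P|+2\eta M.$$

Thus $|P'|\le e<K/2$, which proves (4).

Taking $V=V'=V''$ shows that lists grow by at most $e$ per round. Since $(2d+2)e\le M$, all lists up to round $r+2d+2$ have size at most $2M$. So (4) is available throughout these rounds.

*Step 2: the lists of single points shrink.* Fix a point $a$, and let $P=P_{\{a\}}^{r+2}$. For a variable $v$, let $V_v$ be the smallest box containing $a$ and $v$. For a clause $\chi$, let $V_\chi$ be the smallest box containing $a$ and the variables of $\chi$.

Call $x\in P$ *good for $\chi$* if it has an extension in $P_{V_\chi}^{r+1}$ whose restriction to $V_v$ lies in $P_{V_v}^r$ for each variable $v$ of $\chi$. By (4), at most $e$ members of $P$ have no extension in $P_{V_\chi}^{r+1}$, and each of the three variables spoils at most $e$ others. So all but $4e$ members are good for $\chi$.

Let $n_v(x)$ be the number of extensions of $x$ in $P_{V_v}^r$. Then $\sum_{x\in P}n_v(x)\le M$. Define an assignment $\alpha_x$ by reading the value of $v$ from one fixed such extension, choosing arbitrarily if there is none.

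If $x$ is good for $\chi$, then $n_v(x)\ge1$ for each variable of $\chi$. If, in addition, $\alpha_x$ violates $\chi$, then some $n_v(x)\ge2$, because the extension to $V_\chi$ satisfies $\chi$. Counting the three variables with multiplicity, we obtain, for all $x$ and $\chi$,

$$\sum_{v\in\chi}n_v(x)\ge3+\mathbf 1[\alpha_x\text{ violates }\chi]-4\cdot\mathbf 1[x\text{ is not good for }\chi].$$

Sum over $x$ and average over $\chi$. By (F3), $3M\ge(3+\gamma)|P|-16e$, and hence

$$|P|\le(1-\gamma/4)M+6e.\tag{5}$$

*Step 3: all lists shrink.* The *rank* of a box is its number of sides with more than one element. Let $\mu_k$ be the largest list size in round $r+2+2k$ among boxes of rank at most $k$. Inequality (5) bounds $\mu_0$.

Let $V$ have rank $k\ge1$ and a side $\mathbb F_q$, and put $P=P_V^{r+1+2k}$. Fixing the coordinate of that side gives $q$ boxes of rank $k-1$. By (4), the restriction of $P$ to each has at most $\mu_{k-1}+e$ elements.

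A view on $V$ amounts to a tuple of univariate polynomials of degree less than $\Delta$, indexed by the points and derivative orders in the other coordinates. Using a basis of an extension field over $\mathbb F_q$, regard this tuple as one polynomial. The $q$ restrictions are then the maps $E_a$ of Lemma 4. Since $|P|\le2M\le K$ and $\theta\Delta\le\eta q$, the lemma gives

$$(1-\eta)|P|\le\mu_{k-1}+e,\qquad\text{so}\qquad|P|\le\mu_{k-1}+2e.$$

Every box of rank at most $k$ is contained in such a box $V$. One more application of (4) yields $\mu_k\le\mu_{k-1}+3e$. Therefore

$$\mu_d\le(1-\gamma/4)M+(3d+6)e\le(1-\gamma/5)M,$$

which proves Claim 9.

By repeated application of Claim 9, the last round is $M$-bounded for some $M\le2M_0/K<1$. Its lists and defect sets are empty. By (3), no cell remains, and $\Gamma_2$ rejects. This proves Claim 2. ∎

## 4 Weighted Greedy Approximation of Optimal Cue Permutations

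The greedy algorithm of Schmitt and Martignon repeatedly selects a cue with the fewest errors on the pairs not yet distinguished. We gain a logarithmic factor by dividing the cues into groups and guessing how the errors of an optimal permutation are distributed among them. Partitioning is a familiar source of such savings (Halldórsson, 2000). For a single cue $j$, write $\mathrm{INCORRECT}(j,L)=|\{\langle a,b\rangle\in L:a_j>b_j\}|$.

> **Algorithm 1** WEIGHTED GREEDY CUE PERMUTATION
>
> Input: An instance $(B,L)$ and an integer $1\le t\le n$.
>
> 1. Divide the cues into $t$ groups of size at most $\lceil n/t\rceil$. Let $g(j)$ be the group of cue $j$.
> 2. For each vector $(z_1,\dots,z_t)$ of positive integers with sum at most $2t$, build a permutation as follows, starting from $L'=L$. Append an unused cue $j$ that minimizes $\mathrm{INCORRECT}(j,L')/z_{g(j)}$, delete from $L'$ the pairs that $j$ distinguishes, and repeat.
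> 3. Return the best permutation found.

**Theorem 5.** *Algorithm 1 has ratio $2\lceil n/t\rceil$, and its running time is $4^t$ times a polynomial in the input size. In particular, the ratio $O(n/\log n)$ is achievable in polynomial time.*

*Proof.* There are $\binom{2t}{t}\le4^t$ vectors. Fix an optimal permutation $\pi^*$, and charge each of its errors to the cue that decides the pair. Let $c_g$ be the total charge of group $g$. Take $z_g=\lfloor tc_g/\mathrm{opt}(L)\rfloor+1$, or $z_g=1$ if $\mathrm{opt}(L)=0$. The algorithm tries this vector, and $c_g/z_g\le\mathrm{opt}(L)/t$ for every $g$.

At any step, let $j^*$ be the unused cue that comes first in $\pi^*$. All its predecessors in $\pi^*$ have been used. Hence every remaining pair on which $j^*$ errs was charged to $j^*$, and its quotient is at most $\mathrm{opt}(L)/t$. The selected cue $j$ therefore makes at most $z_{g(j)}\mathrm{opt}(L)/t$ errors. Summing over all cues gives at most $2\lceil n/t\rceil\,\mathrm{opt}(L)$. For the last assertion, take $t=\lceil\log n\rceil$. ∎

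Theorem 5 also achieves the ratio $n/(\log n)^C$ in quasi-polynomial time. So Theorem 1(a) cannot be turned into NP-hardness under polynomial-time reductions unless NP has quasi-polynomial-time algorithms.

## 5 Conclusions

Under ETH, the best polynomial-time performance ratio for ordering $n$ cues lies between $n/(\log n)^C$ and $O(n/\log n)$. In the worst case, then, no efficient method improves on the guarantee of the simple greedy heuristic by more than a polylogarithmic factor. The proof of Theorem 2 gives the same lower bound for minimum-weight satisfying assignments of monotone circuits of size $n$. We have not optimized $C$, and it remains open whether $n/\log n$ is the exact order.
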